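# Exact Pareto Optimal Search at a Linear Rate without Smoothness or Rank Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

An Exact Pareto Optimal (EPO) solution is a Pareto optimal point whose objective vector lies on a prescribed ray. Mahapatra and Rajan (2021) give a linear rate of convergence to this ray for non-convex objectives, assuming Lipschitz gradients and a uniform rank condition on the Jacobian. We obtain a linear rate without either assumption.

For arbitrary Lipschitz objectives and any initialization, our randomized algorithm has two possible outputs. One is an approximately Pareto stationary point within $\epsilon$ of the ray. The other is a certificate that a proper subset of the worst objectives is already approximately stationary. When no such certificate exists, the ray is always reached. The expected number of function evaluations is $O(\log(1/\epsilon))$, with a constant that is polynomial in the number of objectives and independent of the number of variables. The expected number of gradient evaluations is bounded independently of $\epsilon$. The logarithm is optimal for Lipschitz objectives. For smooth objectives it improves to $\log\log(1/\epsilon)$.

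## 1 Introduction

Preferences in multi-objective optimization (MOO) are often expressed by weights $r_1,\dots,r_m>0$ on objectives $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, where $m\ge2$. Chebyshev scalarization then minimizes

$$
\Phi(x)=\max_{j\in[m]} g_j(x),\qquad g_j=r_jf_j. \tag{1}
$$

An EPO solution is a Pareto optimal point with $g_1=\dots=g_m$. Its objective vector lies on the ray through $r^{-1}=(1/r_1,\dots,1/r_m)$.

Mahapatra and Rajan (2021) designed EPO Search, which combines a descent mode with a balance mode that moves toward the ray. Their main rate theorem (Theorem 4 there) states that the balance mode reduces a proportionality gauge to $\epsilon$ in $O(\log(1/\epsilon))$ iterations.

The argument has two limitations. First, it needs Lipschitz gradients, which excludes ReLU networks and objectives built from maxima or absolute values. Second, it needs lower bounds on singular values of the Jacobian, in order to obtain a Polyak–Łojasiewicz inequality for the gauge. Without them the gauge can have spurious local minima arbitrarily close to the ray.

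We use order structure in place of these assumptions. Suppose that for each $l$ we have a direction that decreases every objective except $g_l$. In the coordinates given by these directions, balancing is a monotone problem. Such a problem can be slow to solve at a prescribed common value of the objectives, but we are free to choose that value at random. We make three contributions.

1. We prove a linear rate for arbitrary Lipschitz objectives (Theorem 1). The algorithm either reaches the ray at an approximately Pareto stationary point or returns an explicit obstruction. For a compact sublevel set, a qualitative first-order condition excludes obstructions (Lemma 1). The best bound we know of for this class from earlier work is $O(1/\epsilon)$.

2. The expected number of gradient evaluations is bounded independently of $\epsilon$. All further accuracy is obtained from function values. The key step is a randomized refinement that halves the imbalance at constant expected cost, even when the directions are wrong, or else finds a witness that they are wrong (Lemma 3).

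3. We show that the logarithm is optimal (Theorem 2). For smooth objectives we recover the conclusion of Mahapatra and Rajan and improve it to $O(\log\log(1/\epsilon))$ (Corollary 1).

As in the original theorem, the linear rate concerns the distance to the ray. Stationarity is obtained at a separate tolerance, at polynomial cost. We do not claim global Pareto optimality of the output, or that the trajectory stays on the front.

Section 2 gives background. Section 3 develops the algorithm and states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Multi-Objective Optimization

We write $\|\cdot\|$ for the Euclidean norm, $|w|$ for the $\ell_1$ norm, $B(x,\varrho)$ for a closed ball and $\mathcal S^m$ for the probability simplex. Inequalities between vectors, or between a vector and a scalar, are componentwise. The *imbalance* of $x$ is

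$$
\operatorname{imb}(x)=\max_j g_j(x)-\min_j g_j(x).
$$

The Lagrange gauge of Mahapatra and Rajan is $\omega_r(f)=\frac12\operatorname{dist}(f,\mathbb R\,r^{-1})^2$, and their Cauchy–Schwarz gauge is $\omega_r(f)/\|f\|^2$. Comparing $f(x)$ with $\Phi(x)r^{-1}$ gives

$$
\omega_r(f(x))\le \frac{m\operatorname{imb}(x)^2}{2\min_j r_j^2}.
$$

It therefore suffices to control the imbalance.

A *value query* returns the vector $g(x)$. A *gradient query* returns one gradient $\nabla g_j(x)$. In the nonsmooth case we make gradient queries only at random points that have a density. These gradients exist almost surely by Rademacher's theorem.

**Definition 1 (Stationarity).** A point $x$ is *$(\delta,\varrho)$-Pareto stationary* if some convex combination of gradients $\nabla g_j(z)$, with $j\in[m]$ and $z\in B(x,\varrho)$, has norm at most $\delta$.

This is the multi-objective form of the notion of Goldstein (1977); see Gebken and Peitz (2021).

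### 2.2 Rates for Smooth Objectives

FERERO (Chen et al., 2024) reduces a combined stationarity and preference residual at rate $O(1/T)$ under Lipschitz gradients. Lin et al. (2024) smooth the maximum in (1), and Park et al. (2025) use an augmented Lagrangian.

Balancing is also a system of $m-1$ equations. With a Lipschitz Jacobian of uniformly full rank, damped Newton methods solve such systems with a $\log\log(1/\epsilon)$ tail (Polyak and Tremba, 2020). Curtis et al. (2026) prove local linear convergence for equality-constrained problems under rank and second-order conditions. Su et al. (2026) obtain dimension-free bounds without a continuity modulus for the Jacobian, but they retain uniform nondegeneracy.

### 2.3 Rates for Nonsmooth Objectives

Nonsmooth Newton methods converge fast locally, given semismoothness and nonsingular generalized Jacobians (Qi and Sun, 1993). Davis and Jiang (2024) obtain a local nearly linear rate under quadratic growth and additional smooth substructure.

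For general Lipschitz functions, Zhang et al. (2020) and Davis et al. (2022) give dimension-free bounds for Goldstein stationarity. These bounds are proportional to the inverse of the radius. Applied to $\Phi$, they need a radius proportional to $\epsilon$ to force imbalance $\epsilon$. In the notation of Section 3, and in the absence of obstructions, this costs $O(\kappa^3\Delta/\epsilon)$ queries.

Our descent mode is their method. Our direction update is projected online gradient descent (Zinkevich, 2003). Cutkosky et al. (2023) used online learning to choose steps in nonsmooth optimization.

### 2.4 Monotone Systems

Raising one coordinate at a time is classical for off-diagonally antitone maps (Rheinboldt, 1970) and for ascending auctions (Kelso and Crawford, 1982). At a prescribed level this is a Tarski fixed-point problem. In general, that problem needs $\Omega(\log^2(1/\epsilon))$ queries at grid resolution $\epsilon$, already in dimension two (Etessami et al., 2020).

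Our refinement inspects one random branch of a tree that is monotone by construction. The device is related to monotonicity testing and local reconstruction (Ergün et al., 2000; Saks and Seshadhri, 2010). To our knowledge, its use with a free common level and the resulting linear rate are new.

## 3 Exact Pareto Optimal Search for Lipschitz Objectives

Fix an initialization $x^0$ and let $\Omega=\{x:\Phi(x)\le\Phi(x^0)\}$. The user chooses tolerances $\varrho>0$ and $\delta\in(0,G]$. The main theorem has one assumption.

**Assumption 1 (Lipschitz continuity).** The gap $\Delta=\Phi(x^0)-\inf\Phi$ is finite. Each $g_j$ is $G$-Lipschitz on $B(x,\varrho)$ for every $x\in\Omega$.

If $x^0$ is globally Pareto optimal, then $\Delta\le\operatorname{imb}(x^0)$. Throughout, we put

$$
\kappa=G/\delta\ge1,\qquad s=\varrho/4 .
$$

### 3.1 Obstructions

The ray may be unreachable. For example, $f(x)=(2+\cos x,\,2+\sin x)$ is smooth, has compact range and has a Jacobian of rank $m-1$, but it misses the ray through $(1,10)$. A general theorem must therefore allow a second outcome.

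**Definition 2 (Obstruction).** For $x\in\Omega$ and $l\in[m]$, let

$$
\begin{aligned}
I(x)&=\{j: g_j(x)\ge\Phi(x)-G\varrho\},\\
V_l(x)&=\operatorname{conv}\{\nabla g_j(z): j\in I(x)\setminus\{l\},\ z\in B(x,\varrho)\},
\end{aligned}
$$

using only gradients that exist. A *$(\delta,\varrho)$-obstruction* is a triple $(x,l,v)$ with $v\in V_l(x)$ and $\|v\|<\delta$.

At an obstruction, the worst objectives are nearly stationary even after one objective is ignored. The absence of obstructions persists when $\delta$ or $\varrho$ is decreased. Below, $\partial$ denotes the Clarke subdifferential.

**Lemma 1.** *Let the $g_j$ be locally Lipschitz and let $\Omega$ be compact. Suppose that*

$$
0\notin\operatorname{conv}\bigcup\{\partial g_j(x): j\ne l,\ g_j(x)=\Phi(x)\}
\qquad\text{for all }x\in\Omega,\ l\in[m]. \tag{2}
$$

*Then an EPO solution exists. Moreover, Assumption 1 holds for some $G,\delta,\varrho>0$ for which there is no obstruction.*

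The absence of obstructions does not imply a Polyak–Łojasiewicz inequality for the gauge. To see this, let $\psi>0$ be any $\frac12$-Lipschitz function with $\psi(0)=1$. On $\mathbb R$, take

$$
g_1(x)=-x,\qquad
g_2(x)=\begin{cases}-x-\psi(x),&x\le0,\\ x-1,&x\ge0.\end{cases}
$$

With $G=3/2$ there is no $(1/2,1/10)$-obstruction, because $g_2$ is far from maximal near its only turning point. On $x\le0$ the imbalance equals $\psi$, which can have arbitrarily small positive local minima.

### 3.2 Descent Mode

For points $y,y'$ and $\zeta>0$, define the random point

$$
Z(y,y',\zeta)=y+U(y'-y)+\xi,
$$

where $U$ is uniform on $[0,1]$ and $\xi$ is independent and uniform on $B(0,\zeta)$.

At $x\in\Omega$, the descent mode starts with $v=\nabla\Phi(z)$ for $z$ uniform in $B(x,s)$. While $\|v\|>\delta$, it performs the following steps.

1. Set $y=x-sv/\|v\|$. If $\Phi(y)\le\Phi(x)-\delta s/4$, return $y$.
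2. Draw $z=Z(x,y,\delta s/(8G))$ and set $v\leftarrow v+\frac{\|v\|^2}{8G^2}(\nabla\Phi(z)-v)$.

**Lemma 2** (after Zhang et al., 2020; Davis et al., 2022)**.** *The descent mode either returns $y$ with $\Phi(y)\le\Phi(x)-\delta s/4$, or certifies that every point of $B(x,s)$ is $(\delta,\varrho)$-Pareto stationary. In expectation it uses at most $30\kappa^2$ gradient queries and $60\kappa^2$ value queries.*

### 3.3 Balance Mode with Fixed Directions

Fix $x\in\Omega$ and arbitrary directions $d_1,\dots,d_m$ in the unit ball. For $w\in\mathbb R^m_+$, define

$$
X(w)=x+\sum_l w_ld_l,\qquad
H_j(w)=g_j(X(w))-\Phi(x)+\frac\delta2|w|. \tag{3}
$$

For $|w|\le\varrho$, each $H_j$ is $2G$-Lipschitz in the $\ell_1$ norm. The last term in (3) is common to all objectives, so it does not affect balance. It ensures that a long move with $H$ small decreases $\Phi$.

For good directions, raising $w_l$ does not raise any nearly maximal $H_j$ with $j\ne l$. We record a failure of this property as follows.

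**Definition 3 (Violation).** A *violation* is a triple $(w,w',j)$ with

$$
0\le w\le w',\quad |w'|\le\tfrac{17}{16}s,\quad w_j=w_j',\quad
H_j(w')>H_j(w),\quad H_j(w')\ge0 .
$$

The basic routine tries to bring every $H_j$ into the band $[t-\theta,t]$ without passing a barrier $b$.

> **Lift$(w,b;t,\theta)$.** Put $h=\theta/(2G)$. The inputs satisfy $w\le b$ and lie in $h\mathbb Z^m$. The barrier $b=\infty$ is also allowed.
>
> While some $j$ has $H_j(w)<t-\theta$, take the smallest such $j$ and do the following.
>
> 1. If $w_j=b_j$, stop and report $(w,b,j)$.
> 2. Query $w'=w+he_j$. If $H_i(w')>t$ for some $i$, stop and report $(w,w',i)$.
> 3. Accept the step: $w\leftarrow w'$.

The *end point* of a lift is the final value of $w$, whether or not the lift makes a report. It always lies between the starting point and $b$.

Let $\theta_k=2^{-k}\delta s/8$. At stage $k$ we keep three points $w_{k,p}\le w_{k,p+1}\le w_{k,p+2}$, at the levels $p\theta_k$, $(p+1)\theta_k$ and $(p+2)\theta_k$. Two adjacent points are refined by the rule

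$$
\begin{aligned}
w_{k+1,2q}&=\text{end point of }\mathrm{Lift}\big(w_{k,q},\,w_{k,q+1};\,2q\,\theta_{k+1},\,\theta_{k+1}\big),\\
w_{k+1,2q+1}&=\text{end point of }\mathrm{Lift}\big(w_{k+1,2q},\,w_{k,q+1};\,(2q+1)\theta_{k+1},\,\theta_{k+1}\big).
\end{aligned} \tag{4}
$$

> **Algorithm 1: Balancing attempt of depth $K$.** Stop as soon as any lift makes a report.
>
> 1. Starting from $w=0$, run three successive lifts with $b=\infty$, $\theta=\theta_0$ and $t=0,\theta_0,2\theta_0$. If an accepted point has $|w|\ge s$, stop and return $y=X(w)$ as *progress*. Otherwise call the three end points $w_{0,0},w_{0,1},w_{0,2}$.
> 2. Set $p=0$. For $k=0,\dots,K-1$, apply (4) with $q=p$ and $q=p+1$, and then replace $p$ by $2p$ or $2p+1$ using a fresh fair bit.
> 3. Return $\hat x=X(w_{K,p})$ as *success*.

**Lemma 3.** *For any directions in the unit ball, Algorithm 1 ends in one of three ways:*

- *progress, with $\Phi(y)\le\Phi(x)-\delta s/4$;*
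- *a report, which is a violation;*
- *success, with $\operatorname{imb}(\hat x)\le\theta_K$, $|w_{K,p}|<s$ and $-\theta_0\le H(w_{K,p})\le\theta_0$.*

*It makes no gradient queries and at most $64\kappa(K+1)$ value queries in expectation.*

The reason for the cost bound is as follows. The points of all possible branches at stage $k$ form a single increasing chain of length less than $s$. A random window in that chain has expected length $O(2^{-k}s)$, which is $O(\kappa)$ steps at the current resolution.

### 3.4 Learning the Directions

Each violation supplies a gradient that corrects the directions. The same gradients are averaged to detect an obstruction.

> **Algorithm 2: EPO search for Lipschitz objectives.** Set $x=x^0$, $\alpha=\delta/(4G^2)$ and $K=\max\{0,\lceil\log_2(\delta\varrho/\epsilon)\rceil\}$.
>
> 1. Run the descent mode at $x$. If it returns $y$, set $x\leftarrow y$ and repeat this step.
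> 2. Set $d_l=0$, $S_l=0$ and $n_l=0$ for all $l$.
> 3. Run Algorithm 1. On success, output $\hat x$. On progress, set $x\leftarrow y$ and go to step 1.
> 4. On a violation $(w,w',j)$, set $c=w'-w$ and $\pi=c/|c|$. Query $v=\nabla g_j(z)$ at $z=Z\big(X(w),X(w'),\delta|c|/(8G)\big)$.
> 5. For every $l$, set $d_l\leftarrow\operatorname{Proj}_{B(0,1)}(d_l-\alpha\pi_lv)$, $S_l\leftarrow S_l+\pi_lv$ and $n_l\leftarrow n_l+\pi_l$.
> 6. If $\|S_l\|<\delta n_l$ for some $l$, output $(x,l,S_l/n_l)$. Otherwise go to step 3.

**Lemma 4.** *Any triple output in step 6 is a $(\delta,\varrho)$-obstruction. At each base point $x$, the conditional expected number of violations is at most $24m\kappa^2$.*

### 3.5 Convergence Rate and Iteration Complexity

**Theorem 1 (Linear rate for Lipschitz objectives).** *Suppose Assumption 1 holds, and let $N=1+16\Delta/(\delta\varrho)$. For every $\epsilon>0$, Algorithm 2 stops almost surely. It outputs either a $(\delta,\varrho)$-obstruction or a $(\delta,\varrho)$-Pareto stationary point $\hat x$ with*

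$$
\operatorname{imb}(\hat x)\le\epsilon,\qquad \Phi(\hat x)\le\Phi(x^0)+\delta\varrho/32 .
$$

*In expectation it uses at most*

$$
40\,m\kappa^2N\ \text{ gradient queries}
\qquad\text{and}\qquad
1700\,m\kappa^3N(K+1)\ \text{ value queries},
$$

*where $K=\max\{0,\lceil\log_2(\delta\varrho/\epsilon)\rceil\}$. In particular, under the hypotheses of Lemma 1 and for all sufficiently small fixed $\delta,\varrho$, it reaches imbalance $\epsilon$ in $O(\log(1/\epsilon))$ expected queries.*

The rate cannot be improved in this class, even from a Pareto optimal initialization. The proof uses a nested-interval construction in the style of Nemirovski and Yudin (1983).

**Theorem 2 (Optimality of the rate).** *There is a family of instances with $m=2$, $n=1$, $G=3$ and $\Delta=1$ in which $x^0$ is globally Pareto optimal and there is no $(3/5,1)$-obstruction. For $0<\epsilon<1$, any randomized algorithm that almost surely outputs a point of imbalance at most $\epsilon$ makes at least $\frac14\log_2(1/\epsilon)-1$ queries in expectation on some instance of the family.*

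#### 3.5.1 Time Complexity per Iteration

Apart from the queries, a step of Lift costs $O(n+m)$ arithmetic operations, and a direction update costs $O(nm)$. No quadratic program is solved.

### 3.6 Smooth Objectives

Let $J(x)$ be the $m\times n$ Jacobian of $g$.

**Corollary 1.** *Suppose every $\nabla g_j$ is $L$-Lipschitz on $\mathbb R^n$.*

*(a) Suppose Assumption 1 holds and there is no $(\delta,\varrho)$-obstruction. Then one can find $x$ and $\lambda\in\mathcal S^m$ with $\operatorname{imb}(x)\le\epsilon$ and $\|J(x)^T\lambda\|\le\delta$. The cost is an expected number of queries independent of $\epsilon$, followed by $\lceil\log_2\log_2(2+\delta^2/(L\epsilon))\rceil$ Gauss–Newton steps.*

*(b) Suppose the $g_j$ are Lipschitz, and put $\tilde g_j=g_j-\frac1m\sum_i g_i$. Suppose that, for some $\sigma>0$,*

$$
\|J(x)^T\nu\|\ge\sigma\|\nu\|\quad\text{for all }\nu\perp\mathbf 1 \tag{5}
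$$

*whenever $\max_j\tilde g_j(x)\le\max_j\tilde g_j(x^0)$. Then $\tilde g$ has no $\big(\frac{\sigma}{2m},\frac{\sigma}{4mL}\big)$-obstruction. Hence part (a), applied to $\tilde g$, gives imbalance at most $\epsilon$ for $g$ in $O(\log\log(1/\epsilon))$ expected queries.*

The Gauss–Newton finish is classical (see Polyak and Tremba, 2020). In part (a), the rank bound that it needs is derived from the absence of obstructions.

Part (b) covers the setting of the original rate theorem. Assumption 3 of Mahapatra and Rajan bounds the smallest singular value of the Jacobian of $f$ away from the front, and the second smallest near it. Their proof also takes the lowest left singular vector to be nonnegative near the front. These conditions together imply (5), as shown in Appendix A.4.

## 4 Conclusion

Linear convergence to a preference ray requires neither Lipschitz gradients nor a Jacobian rank condition. It is enough that the worst objectives have a common descent direction whenever one objective is ignored. Under that condition, a bounded expected number of gradients and $O(\log(1/\epsilon))$ expected function evaluations suffice, and the logarithm is optimal.

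### Future Directions

We have not shown that the powers of $m$ and $\kappa$ are optimal. Algorithm 2 restarts after each violation, and reusing earlier work might reduce them. The analysis also assumes exact function values, so it does not cover minibatch losses.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Obstructions and Descent

**Proof of Lemma 1.** Let $G\ge1$ be a common Lipschitz constant on the closed unit neighbourhood of $\Omega$. Suppose a $(1/k,1/k)$-obstruction $(x_k,l_k,v_k)$ exists for every $k$. Pass to a subsequence on which $x_k\to x\in\Omega$ and both $l_k=l$ and $I(x_k)=I$ are constant.

Every $j\in I$ satisfies $g_j(x)=\Phi(x)$. The Clarke subdifferential is upper semicontinuous and contains the gradient wherever that exists (Clarke, 1983, §§2.1–2.2). Hence the distance from $v_k$ to the compact convex set in (2) tends to zero. Since $v_k\to0$, this contradicts (2).

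By compactness, $\Phi$ has a minimizer. Every minimizer $x^*$ satisfies

$$
0\in\operatorname{conv}\bigcup\{\partial g_j(x^*):g_j(x^*)=\Phi(x^*)\}
$$

(Clarke, 1983, Propositions 2.3.2 and 2.3.12). By (2), all objectives are then maximal at $x^*$. A point dominating $x^*$ would be a minimizer with a non-maximal objective, which is impossible. So $x^*$ is an EPO solution. ∎

We use the following fact twice. Let $\psi$ be $G$-Lipschitz on a convex open set containing the support of $z=Z(y,y',\zeta)$. The average $u\mapsto\mathbb E\,\psi(u+\xi)$ is continuously differentiable, with gradient $\mathbb E\,\nabla\psi(u+\xi)$. It differs from $\psi$ by at most $G\zeta$. Integrating along the segment gives

$$
\mathbb E\langle\nabla\psi(z),y'-y\rangle\ge\psi(y')-\psi(y)-2G\zeta. \tag{6}
$$

**Proof of Lemma 2.** Almost surely, $\Phi$ and all the $g_j$ are differentiable at each sampled $z$. Then $\nabla\Phi(z)=\nabla g_j(z)$ for any maximal $j$, because $\Phi-g_j$ has a minimum at $z$. Each sample thus costs one value query and one gradient query.

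The vector $v$ is always a convex combination of gradients taken in $B(x,9s/8)$. Since $9s/8+s<\varrho$, the condition $\|v\|\le\delta$ gives the stated certificate.

Consider an update, and put $a=\|v\|^2>\delta^2$, $\beta=a/(8G^2)$ and $u=\nabla\Phi(z)$. The descent test has failed, so (6) gives $\mathbb E\langle u,y-x\rangle\ge-\delta s/2$. Therefore $\mathbb E\langle u,v\rangle\le\delta\|v\|/2\le a/2$. The new vector $v^+$ satisfies

$$
\mathbb E\|v^+\|^2\le a-\beta a+4\beta^2G^2=a-\frac{a^2}{16G^2}.
$$

By Jensen's inequality,

$$
\mathbb E\|v^+\|^{-2}\ge\|v\|^{-2}+\frac1{16G^2}.
$$

Also $\|v^+\|\ge\|v\|-2\beta G\ge\frac34\|v\|$. So $\|v\|^{-2}\le16/(9\delta^2)$ before and after every update. Summing expected increments bounds the expected number of updates by $256\kappa^2/9\le29\kappa^2$.

Each update uses one gradient query and two value queries. Adding the initial sample and the last test gives the stated counts. ∎

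### A.2 Balance Mode

**Proof of Lemma 3.**

*Step 1: one lift.* Suppose that $t\ge0$ and that the starting point satisfies $H(w)\le t$. If $b$ is finite, suppose also that $H(b)\ge\max\{t-\theta,0\}$. Accepted steps preserve $H\le t$. A lift that makes no report therefore ends with $t-\theta\le H\le t$.

A report $(w,b,j)$ has $w\le b$, $w_j=b_j$ and

$$
H_j(w)<t-\theta\le H_j(b),\qquad H_j(b)\ge0 .
$$

Now consider a report $(w,w',i)$ after a step in coordinate $j$. We have $H_j(w')<t-\theta+2Gh=t$, so $i\ne j$. Hence $w_i=w_i'$, and $H_i(w')>t\ge\max\{H_i(w),0\}$. Both kinds of report are violations, subject to the size bound in Definition 3, which Steps 2 and 3 supply.

*Step 2: stage zero.* Put $h_k=\theta_k/(2G)=2^{-k}s/(16\kappa)$. Since $H(0)\le0$, Step 1 applies to the three initial lifts. They accept at most $16\kappa+1$ steps in total. Every queried point has $|w|<s+h_0\le17s/16$.

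If an accepted point has $|w|\ge s$, then $H(w)\le2\theta_0$ and (3) give

$$
\Phi(X(w))\le\Phi(x)+2\theta_0-\delta s/2=\Phi(x)-\delta s/4 .
$$

If there is neither progress nor a report, then $w_{0,0}\le w_{0,1}\le w_{0,2}$ and $|w_{0,2}|<s$.

*Step 3: the full tree.* For the analysis only, apply (4) for all $k\ge0$ and all $0\le q\le2^k$. Use the end point of each lift whether or not it makes a report. This defines $w_{k,i}\in h_k\mathbb Z^m$ for $0\le i\le2^k+1$. These points depend only on $x$ and the directions, and not on the random bits.

The grids are nested, so a lift never passes its barrier. Consequently,

$$
w_{k,q}\le w_{k+1,2q}\le w_{k+1,2q+1}\le w_{k,q+1}.
$$

By induction, each stage is an increasing chain between $0$ and $w_{0,2}$. This uses no monotonicity property of $H$. Each gap of the chain lies in at most two windows, so

$$
\sum_{p=0}^{2^k-1}\big(|w_{k,p+2}|-|w_{k,p}|\big)\le2s. \tag{7}
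$$

*Step 4: the branch that is computed.* From the indices $p,p+1,p+2$, the algorithm computes the indices $2p,\dots,2p+3$ of the next stage. These contain the next window for either value of the bit.

We claim that, until a report occurs, every computed point satisfies

$$
(i-1)\theta_k\le H(w_{k,i})\le i\theta_k. \tag{8}
$$

This holds at stage zero. If it holds for $w_{k,q}$ and $w_{k,q+1}$, then

$$
H(w_{k,q})\le2q\,\theta_{k+1}\le H(w_{k,q+1}).
$$

The two lifts in (4) have $t-\theta=(2q-1)\theta_{k+1}$ and $t-\theta=2q\theta_{k+1}$. So Step 1 applies to each in turn. It either proves (8) for the new point or yields a violation.

On success, (8) gives $\operatorname{imb}(\hat x)\le\theta_K$, since $H_i-H_j=(g_i-g_j)\circ X$. It also gives $-\theta_0\le H\le\theta_0$, because $0\le p<2^K$.

*Step 5: cost.* Draw all bits in advance. The resulting index $p_k$ at stage $k$ is uniform on $\{0,\dots,2^k-1\}$. The four lifts of that stage, if they are run, accept at most

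$$
\big(|w_{k,p_k+2}|-|w_{k,p_k}|\big)/h_{k+1}
$$

steps. By (7), the expectation of this quantity is at most $2s\,2^{-k}/h_{k+1}=64\kappa$.

Values at starting points are already known, and at most one query in the attempt is rejected. The expected total is at most $16\kappa+2+64\kappa K\le64\kappa(K+1)$. ∎

**Proof of Lemma 4.** Let $(w,w',j)$ be a violation. Then $c\ne0$ and $\pi_j=0$. Since $H_j(w')\ge0$,

$$
g_j(x)\ge g_j(X(w'))-G|w'|\ge\Phi(x)-(G+\delta/2)|w'|\ge\Phi(x)-G\varrho .
$$

Thus $j\in I(x)$. The sampled point lies within $\frac98\cdot\frac{17}{16}s<\varrho$ of $x$. Hence $v\in V_l(x)$ whenever $\pi_l>0$. It follows that $S_l/n_l\in V_l(x)$ whenever $n_l>0$, which proves the first claim.

By Definition 3, $g_j(X(w'))-g_j(X(w))>-\delta|c|/2$. Also $X(w')-X(w)=|c|\sum_l\pi_ld_l$. Put $Y=\sum_l\pi_l\langle v,d_l\rangle$, using the directions before the update. Conditionally on everything before $z$ is sampled, (6) gives

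$$
\mathbb E\,Y\ge-\delta/2-\delta/4=-3\delta/4. \tag{9}
$$

Fix a positive integer $M$. Let $A$ be the smaller of $M$ and the number of violations at $x$, and index the first $A$ updates by $a$. Projection is nonexpansive. So for any $d_l^*$ in the unit ball,

$$
2\alpha\pi_l^a\langle v^a,d_l^a-d_l^*\rangle
\le\|d_l^a-d_l^*\|^2-\|d_l^{a+1}-d_l^*\|^2+\alpha^2G^2(\pi_l^a)^2 .
$$

This holds on every sample path. We may therefore take $d_l^*=-S_l/\|S_l\|$, where $S_l$ is the sum after $A$ updates, and $d_l^*=0$ if $S_l=0$. Sum over $a$ and $l$, using $d_l^1=0$ and $\sum_l(\pi_l^a)^2\le1$:

$$
\sum_{a\le A}Y_a+\sum_l\|S_l\|
\le\frac m{2\alpha}+\frac{\alpha G^2A}{2}
=\frac{2mG^2}{\delta}+\frac{\delta A}{8}. \tag{10}
$$

Before update $A$, the test in step 6 had not succeeded. At that time $\sum_l\|S_l\|\ge\delta\sum_ln_l=\delta(A-1)$. One update changes $\sum_l\|S_l\|$ by at most $G$. So in (10) we have $\sum_l\|S_l\|\ge\delta A-2G$, which also holds when $A=0$.

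The event $\{A\ge a\}$ is determined before $v^a$ is sampled. Hence (9) gives $\mathbb E\sum_{a\le A}Y_a\ge-\frac34\delta\,\mathbb EA$. Taking expectations in (10),

$$
\frac\delta8\,\mathbb EA\le\frac{2mG^2}{\delta}+2G .
$$

Therefore $\mathbb EA\le16m\kappa^2+16\kappa\le24m\kappa^2$. Let $M\to\infty$. ∎

### A.3 Convergence Rate and Its Optimality

**Proof of Theorem 1.** Every change of base point decreases $\Phi$ by at least $\delta s/4=\delta\varrho/16$. So all base points lie in $\Omega$, and there are at most $N$ of them.

Condition on arriving at a base point. By Lemmas 2 and 4, the expected number of gradient queries there is at most $(30+24m)\kappa^2\le40m\kappa^2$.

The expected number of attempts there is at most $24m\kappa^2+1\le25m\kappa^2$. Whether an attempt begins is determined by the past, and its random bits are fresh. By Lemmas 2 and 3, the expected number of value queries at this base point is therefore at most

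$$
1+60\kappa^2+25m\kappa^2\cdot64\kappa(K+1)\le1700\,m\kappa^3(K+1).
$$

Summing over base points gives both bounds, and hence almost sure termination.

A triple output in step 6 is an obstruction by Lemma 4. Otherwise Lemma 3 gives $\operatorname{imb}(\hat x)\le\theta_K\le\epsilon$ and $\Phi(\hat x)\le\Phi(x)+\theta_0$, where $\theta_0=\delta\varrho/32$. Finally $\hat x\in B(x,s)$, so the certificate from Lemma 2 applies to $\hat x$. ∎

**Proof of Theorem 2.** Let $b_1,b_2,\dots$ be independent uniform signs. Define

$$
a_0=0,\qquad a_{k+1}=a_k+\tfrac12b_{k+1}4^{-k},\qquad
I_k=[a_k-4^{-k},\,a_k+4^{-k}].
$$

The intervals are nested, and the two candidates for $I_{k+1}$ are disjoint.

Set $\phi(x)=x$ outside $I_0$ and $\phi(a_k\pm4^{-k})=\pm4^{-k}$. Interpolate linearly on both parts of each $I_k\setminus I_{k+1}$, and set $\phi=0$ at the common point of the intervals. Then $\phi$ is increasing, and all its difference quotients lie in $[3/5,3]$.

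Take $g_1=\phi$, $g_2=-\phi$ and $x^0=1$. Every point is Pareto optimal, and $\Delta=1$. Each $V_l$ contains derivatives of only one objective. These have a fixed sign and magnitude at least $3/5$, so there is no obstruction.

Let $k$ be the largest integer with $2\cdot4^{-k}>\epsilon$. A point of imbalance at most $\epsilon$ must lie in $I_k$.

Strengthen the oracle so that a query at $x$ reveals $b_1,\dots,b_i$, where $i$ is the first index with $x\notin I_i$. These signs determine $\phi$ near $x$. Given the signs revealed so far, the remaining signs are still independent and uniform. The point $x$ belongs to each further interval with conditional probability at most $1/2$. So a query reveals at most two new signs in conditional expectation.

Let $T$ be the number of queries, and treat the output as one more query. At least $k+1$ signs are then revealed, so $2(\mathbb ET+1)\ge k+1\ge\log_4(2/\epsilon)$. This proves the bound on average over the signs, and hence for some instance. ∎

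### A.4 Smooth Objectives

**Proof of Corollary 1(a).** Run Algorithm 2 with

$$
\delta'=\delta/4,\qquad \varrho'=\min\{\varrho,\delta/(4L)\},\qquad
\epsilon'=\delta^2/(72mL).
$$

It cannot output an obstruction. Let $\hat x$ be its output and $x$ its last base point. Moving the gradients in the stationarity certificate to $\hat x$ gives $\lambda\in\mathcal S^m$ with

$$
\|J(\hat x)^T\lambda\|\le\delta'+L\varrho'\le\delta/2 .
$$

With $s'=\varrho'/4$, the bound $H\ge-\theta_0$ from Lemma 3 gives $g_j(x)\ge\Phi(x)-(\frac18+\frac32)Gs'$ for every $j$. Thus $I(x)=[m]$. Since there is no obstruction, $\|J(\hat x)^T\lambda'\|\ge\delta$ for every $\lambda'\in\mathcal S^m$ that has a zero entry.

For a unit vector $\nu\perp\mathbf1$, choose $t\in[0,\sqrt2]$ such that $\lambda+t\nu$ lies on the relative boundary of $\mathcal S^m$. Then $\delta\le\delta/2+\sqrt2\,\|J(\hat x)^T\nu\|$, so $\|J(\hat x)^T\nu\|\ge\delta/3$.

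Let the columns of $E$ be an orthonormal basis of $\mathbf1^\perp$, and put $c=E^Tg$ and $C=E^TJ$. The matrix $C$ is $\sqrt mL$-Lipschitz. On $B(\hat x,\delta/(6\sqrt mL))$ it therefore has full row rank, with $\|C^\dagger\|\le6/\delta$.

Start from $y_0=\hat x$ and define

$$
y_{k+1}=y_k-C(y_k)^\dagger c(y_k),\qquad
\eta_k=18\sqrt mL\,\|c(y_k)\|/\delta^2 .
$$

We have $\eta_0\le1/4$. While the iterates remain in this ball, Taylor's bound gives $\eta_{k+1}\le\eta_k^2$. Their total movement is then at most

$$
\frac6\delta\cdot\frac43\|c(y_0)\|\le\frac{\delta}{9\sqrt mL}.
$$

By induction they never leave the ball. It follows that

$$
\operatorname{imb}(y_k)\le\sqrt2\,\|c(y_k)\|\le\frac{\delta^2}{L}\,4^{-2^k},
\qquad
\|J(y_k)^T\lambda\|\le\frac\delta2+\frac\delta9 .
$$

The stated number of steps suffices. ∎

**Proof of Corollary 1(b).** The functions $\tilde g_j$ are Lipschitz and have $2L$-Lipschitz gradients. Their maximum is nonnegative, and their imbalance equals that of $g$. If $\lambda\in\mathcal S^m$ has a zero entry, then $\|\lambda-\mathbf1/m\|\ge1/m$, and (5) gives

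$$
\Big\|\sum_j\lambda_j\nabla\tilde g_j(x)\Big\|
=\|J(x)^T(\lambda-\mathbf1/m)\|\ge\sigma/m .
$$

Moving the gradients to arbitrary points within distance $\sigma/(4mL)$ of $x$ changes this vector by at most $\sigma/(2m)$. So there is no obstruction with the stated parameters. ∎

**The original regularity condition implies (5).** Let $F$ be the Jacobian of $f$, and let $\delta_0$ be the constant in Assumption 3 of Mahapatra and Rajan. For $\nu\perp\mathbf1$, put $\nu'=(r_j\nu_j)_j$. Then $J^T\nu=F^T\nu'$, $\nu'\perp r^{-1}$ and $\|\nu'\|\ge r_{\min}\|\nu\|$.

Away from the front, the smallest singular value of $F$ is at least $\delta_0$, so $\|F^T\nu'\|\ge\delta_0\|\nu'\|$.

Near the front, let $v_1\ge0$ be the lowest unit left singular vector. The second smallest singular value is at least $\delta_0$, so

$$
\|F^T\nu'\|\ge\delta_0\operatorname{dist}(\nu',\mathbb Rv_1)
\ge\delta_0\|\nu'\|\frac{\langle v_1,r^{-1}\rangle}{\|r^{-1}\|}
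\ge\frac{\delta_0r_{\min}}{\sqrt m\,r_{\max}}\|\nu'\| .
$$

Thus (5) holds with $\sigma=\delta_0r_{\min}^2/(\sqrt m\,r_{\max})$. Finally, a bounded function with Lipschitz gradient on $\mathbb R^n$ is itself Lipschitz, so their compactness and smoothness assumptions supply the remaining hypothesis of Corollary 1(b). ∎
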